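# Gradient Diversity Governs the Speedup of SGD on Every Smooth Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch SGD is observed to match serial SGD sample for sample up to a critical batch-size, and to gain nothing from larger batches. Gradient diversity, also known as the gradient noise scale, has been proposed as this threshold. Outside least squares and asymptotic regimes, the supporting theory shows only that different batch-sizes obey similar upper bounds. We compare the losses themselves, on every smooth convex problem, in any dimension and over any horizon. A run whose batch-size $B$ is below its gradient diversity $\Delta$ has the average loss of serial SGD with the same number of samples. A run with $B$ above $\Delta$ has the average loss of gradient descent with the same number of rounds. Both statements hold when the comparison algorithm is stable, up to a relative change $\epsilon=\min\{\sqrt{B/\Delta},\sqrt{\Delta/B}\}$ in the step-size and an $O(\epsilon)$ fraction of the noise floor. Below the threshold, we show that the square root is optimal even after tuning, and we extend the comparison to asynchronous updates, momentum, and final models.

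## 1 Introduction

Distributed training relies on two empirical rules. At small batch-sizes, one can multiply the batch-size and the learning rate by the same factor and reach the same loss in proportionally fewer rounds [2]. At large batch-sizes, the number of rounds stops decreasing [3, 4].

Yin et al. [1] proposed that the transition is set by *gradient diversity*, the ratio of the mean squared norm of a sample gradient to the squared norm of the full gradient. Their informal main theorem says that, below this threshold, mini-batch SGD reaches nearly the accuracy that serial SGD reaches. Its formal versions show that the two algorithms satisfy the same worst-case upper bound. Saturation is proved on one constructed problem.

An upper bound can be far from the loss on a given problem. These results therefore allow serial SGD to be much better than its guarantee while mini-batch SGD is not. They also allow the reverse. We ask:

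*On a given problem, when do two batch-sizes actually attain the same loss?*

**Our Contributions.** We answer this question on both sides of the threshold, for smooth convex losses. We need no strong convexity, higher derivatives, or noise model.

- **Linear speedup (Theorem 2).** Below the gradient diversity, the loss of mini-batch SGD is sandwiched between the losses of two serial runs with nearly the same step-size. This holds for every step-size $\gamma<2/\beta$, where $\beta$ is the smoothness constant, even if the mini-batch iteration itself is unstable.
- **Saturation (Theorem 3).** Above the gradient diversity, all stable batch-sizes make the same progress per round.
- **Optimality (Theorem 4).** A batch-size equal to $\delta$ times the diversity can cost a factor $1+\Omega(\sqrt\delta)$ after tuning. This matches Theorem 2, and exceeds the factor $1+O(\delta)$ by which the upper bounds differ.
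- **Extensions (Theorems 5–7).** We treat heavy-ball momentum, obtain a purely multiplicative comparison from differential gradient diversity, and compare final models.

The errors in Theorems 2 and 3 depend only on statistics of the one mini-batch run under study. The main idea is to couple this run to a serial run with a slightly *different* step-size. The squared distance between the runs then drifts at a rate proportional to the difference of their losses. Since a squared distance is nonnegative, that difference is bounded.

## 2 Related work

**Comparisons of upper bounds.** Dekel et al. [5] proved linear speedup for smooth convex problems. Data-dependent thresholds were given by Yin et al. [1], by Ma et al. [7] under interpolation, and by Stich et al. [6] for batches and delays. Batch-size schedules are also derived from upper bounds [21]. Tightness in this literature is shown on particular problems, usually quadratics. McCandlish et al. [3] derived the gradient noise scale from a one-step quadratic model, and Merrill et al. [22] question its reliability in practice.

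**Comparisons of actual losses.** For least squares, the effect of the batch-size is understood in detail [7, 8]. The closest result to ours is that of Meterez et al. [9]. For Gaussian linear regression, they sandwich the risks of two schedules within constant factors, with a small change of learning rate. Diffusion approximations [10, 11, 12] also cover nonconvex losses, but they need higher derivatives and their constants depend on the problem and the horizon. Asymptotic or small-step equivalences under strong convexity are known for asynchrony [14] and momentum [13]. We know of no earlier dimension-free and horizon-free comparison of actual losses for general convex problems.

**Techniques.** We use same-sample coupling as in stability analysis [15], and virtual iterates as in [16]. Telescoping a discretization error against the objective appears in the numerical analysis of gradient flows [17]. Monotonicity in the learning rate is known for the mix loss of exponential weights [18], and Lemma 1 gives a related property for SGD. The cooldown inequality in Appendix D is from [19, 20].

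## 3 Problem Setup

Let $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$ on $\mathbb R^d$, with $F^*=\inf F>-\infty$. Each $f(\cdot;z)$ is convex with $\beta$-Lipschitz gradient, and $M^2(w):=\mathbb E\|\nabla f(w;z)\|^2$ is finite. If $\mathcal D$ is uniform on a data set, then $F$ is the training loss. If $\mathcal D$ is the population, then $F$ is the test loss of one-pass training. Let $\beta_F\le\beta$ be the Lipschitz constant of $\nabla F$, and let
$$D(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle\ge0 .$$
Co-coercivity [23, Theorem 2.1.5] gives
$$\mathbb E\|\nabla f(a;z)-\nabla f(b;z)\|^2\le2\beta D(a,b).\tag{1}$$
The letters $c,C$ denote positive universal constants.

**Serial and mini-batch SGD.** All algorithms start at $w_0$ and use i.i.d. samples $z_0,\dots,z_{T-1}$. As in [1], step-sizes are per sample, so batch-size $B$ and step-size $\gamma$ correspond to learning rate $\eta=\gamma B$. Serial SGD is
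$$x_{t+1}=x_t-\gamma_t\nabla f(x_t;z_t).$$

**Definition 1 (run with lag $\tau$).** Fix deterministic index sets $I_0\subseteq I_1\subseteq\cdots$ with $\{s:0\le s<t-\tau\}\subseteq I_t\subseteq\{s:0\le s<t\}$. Define
$$y_t=w_0-\sum_{s\in I_t}\gamma_sg_s,\qquad g_t=\nabla f(y_t;z_t),\qquad v_t=w_0-\sum_{s<t}\gamma_sg_s,$$
with $v_t=w_0$ for $t\le0$.

Here $y_t$ is the model on which sample $t$ is evaluated, $v_t$ is the running sum of the updates, and $v_T$ is the final model. Mini-batch SGD has $I_t=\{s:s<B\lfloor t/B\rfloor\}$ and $\tau=B-1$. Varying batch-sizes and asynchronous SGD with sample-independent delays are also covered.

Step-sizes satisfy $\gamma=\gamma_0\ge\gamma_1\ge\dots\ge0$. They are constant except in Lemma 2 and Theorem 7. The *average loss* of a run is
$$L(\gamma)=\frac1T\sum_{t<T}\mathbb EF(y_t).$$
We write $L_B$ for batch-size $B$, so $L_1$ refers to serial SGD.

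## 4 Gradient Diversity and Convergence

### 4.1 Gradient Diversity of a Run

The batch-size bound of [1] is $B_{\mathcal S}(w)=M^2(w)/\|\nabla F(w)\|^2$. It equals one plus the simple noise scale of [3]. We average its numerator and denominator along the run.

**Definition 2.** Let $M^2=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2$ and $G_0^2=\frac1T\sum_{t<T}\mathbb E\|\nabla F(y_t)\|^2$, and let
$$G^2=\max\Big\{G_0^2,\ \ \frac1T\sum_{t<T}\mathbb E\|\nabla F(v_{t-\tau})\|^2,\ \ \max_{t<T}\frac{\mathbb EF(v_t)-F(w_0)}{\gamma T}\Big\}.$$
The *gradient diversity of the run* is $\Delta=M^2/G^2$.

The second entry measures the gradient at the running sums. The third is zero if their expected loss never exceeds the initial loss. We call $\gamma(M^2+BG^2)$ the *noise floor*, because of the classical bound
$$L_B(\gamma)-F(w)\le\frac{\|w_0-w\|^2}{2\gamma T}+\frac\gamma2(M^2+BG^2).$$

Some of our results use a condition that covers all runs at once.

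**Condition U($\delta$).** For all $w$, $M^2(w)\le\bar M^2$ and $\tau\|\nabla F(w)\|^2\le\delta\bar M^2$. In addition, $\tau\le\delta T$.

When $M^2(w)\le \bar M^2$, this follows from $\tau\le\delta\min\{\inf_wB_{\mathcal S}(w),T\}$. Yin et al. show that $B_{\mathcal S}(w)$ is uniformly large for generalized linear models with random features and for losses with sparse conflicts. We check in Appendix B that U($\delta$) implies
$$\tau G^2\le2\delta\bar M^2.\tag{2}$$

### 4.2 Linear Speedup and Saturation

Our comparisons follow from two lemmas, proved in Appendix A.

**Lemma 1.** Let $g(\cdot)$ be a random vector field with $\mathbb Eg=\nabla F$ and $\mathbb E\|g(a)-g(b)\|^2\le2\beta D(a,b)$ for all $a,b$. Fix points $x,v,y$, and let $h$ be a random vector with mean $\nabla F(y)$. Suppose $0<\kappa<1$, $\gamma\beta\le2(1-\kappa)$, and $|\epsilon|\le\kappa/6$. Then $x^+=x-(1+\epsilon)\gamma g(x)$ and $v^+=v-\gamma h$ satisfy
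$$\mathbb E\|x^+-v^+\|^2\le\|x-v\|^2-2\gamma\epsilon\big(F(x)-F(v)\big)+\frac{3\gamma^2}\kappa\mathbb E\|(1+\epsilon)g(y)-h\|^2+\frac{9\gamma}\kappa D(v,y).$$

**Remark.** When both updates use the same sample, $h=g(y)$. The loss difference then enters at order $\epsilon$, while the noise enters only at order $\epsilon^2$. The whole effect of the lag is the term $D(v,y)$, which the next lemma bounds without using smoothness.

**Lemma 2.** Every run with lag $\tau$ and nonincreasing step-sizes satisfies
$$\Big|\sum_{t<T}\gamma_t\,\mathbb E[F(v_t)-F(y_t)]\Big|\le2\gamma^2\tau TG^2,\qquad\sum_{t<T}\gamma_t\,\mathbb ED(v_t,y_t)\le3\gamma^2\tau TG^2.$$

**Theorem 1 (informal).** Take any mini-batch run on a smooth convex problem. If $B\ll\Delta$, it has the loss of serial SGD with the same number of samples. If $B\gg\Delta$, it has the loss of every batch-size $b\gg\Delta$ with the same number of rounds. Both statements require the comparison algorithm to be stable. They hold up to a vanishing relative change of step-size and a vanishing fraction of the noise floor.

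The precise statements follow. They are proved in Appendix B.

**Theorem 2 (linear speedup).** Suppose $0<\kappa<1$, $\gamma\beta\le2(1-\kappa)$, and $0<\epsilon\le\kappa/6$. Every run with lag $\tau$ satisfies
$$L_1\big((1+\epsilon)\gamma\big)-\mathcal E\ \le\ L(\gamma)\ \le\ L_1\big((1-\epsilon)\gamma\big)+\mathcal E,\tag{3}$$
where
$$\mathcal E=\frac\gamma\kappa\Big(\frac32\epsilon M^2+\frac{14\tau G^2}\epsilon\Big).$$
In particular, if $\tau\le\delta\Delta$ and $\epsilon=\sqrt\delta\le\kappa/6$, then $\mathcal E\le16\sqrt\delta\,\gamma M^2/\kappa$.

The right inequality says that mini-batching loses almost nothing. The left one says that it also gains almost nothing per sample. It follows that each algorithm can match the tuned loss of the other, and that most step-sizes need no adjustment.

**Corollary 1.** Assume U($\delta$) with $\delta\le1/576$.

(a) For every $\gamma\le1/\beta$,
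$$L\Big(\frac\gamma{1-\sqrt\delta}\Big)\le L_1(\gamma)+C\sqrt\delta\,\gamma\bar M^2,\qquad L_1\big((1+\sqrt\delta)\gamma\big)\le L(\gamma)+C\sqrt\delta\,\gamma\bar M^2 .$$

(b) For every $\bar\gamma\le1/(3\beta)$,
$$\int_{\bar\gamma}^{e\bar\gamma}|L(\gamma)-L_1(\gamma)|\,\frac{d\gamma}\gamma\le C\sqrt\delta\,\big(L_1(\bar\gamma/2)-F^*+\bar\gamma\bar M^2\big).$$

For saturation we fix the number of rounds $K$. Let $\Lambda_b(\eta)$ be the average loss over $K$ rounds with batch-size $b$ and learning rate $\eta$, where $b=\infty$ is gradient descent. Put $\beta_b=\beta/b+(1-1/b)\beta_F$.

**Theorem 3 (saturation).** Let $M,G_0,G,\Delta$ belong to a run with batch-size $B$, learning rate $\eta$, and $K$ rounds. Let $1\le b\le\infty$ satisfy $\eta\beta_b\le2(1-\kappa)$, and put $b'=\min\{b,B\}$. For $0<\epsilon\le\kappa/6$,
$$\Lambda_b\big((1+\epsilon)\eta\big)-\mathcal E'\le\Lambda_B(\eta)\le\Lambda_b\big((1-\epsilon)\eta\big)+\mathcal E',\qquad\mathcal E'=\frac\eta\kappa\Big(\frac32\epsilon G_0^2+\frac{4M^2}{\epsilon b'}\Big).$$
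If $b'\ge\Delta/\epsilon^2$, then $\mathcal E'\le6\epsilon\,\eta G^2/\kappa$. If $b'\ge M^2/(\epsilon G_0)^2$, then $\mathcal E'\le22\epsilon\,(\Lambda_B(\eta)-F^*)/\kappa$.

With $b=\infty$, the theorem says that exact gradients would not have helped at this learning rate. With $\Delta\ll b\ll B$, it says that a fraction $b/B$ of the samples would have sufficed.

### 4.3 Optimality

The order $\sqrt\delta$ in Theorem 2 cannot be improved, even if mini-batch SGD may use any constant step-size.

**Theorem 4.** Let $K\ge C$, let $B$ be sufficiently large given $K$, and put $T=KB$. There is a convex problem with two data points, $F^*=0$, and $\beta=T/20$, with the following properties.

(a) Every mini-batch run with $1\le\gamma T\le30$ has $B/\Delta\le70/K$ and $\gamma M^2\le C$.

(b) Some $\gamma^*\in[2/T,20/T]$ satisfies $L_1(\gamma^*)\le3$ and
$$\inf_{\gamma>0}L_B(\gamma)\ge L_1(\gamma^*)+c/\sqrt K.$$

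Some stability assumption on the serial algorithm is also necessary. Without it, batch-size two can differ from batch-size one however large the diversity is.

**Proposition 1.** For every $\delta>0$ there is a smooth convex problem and a step-size $\gamma$ such that the run with $B=2$ has $\Delta\ge1/\delta$, yet $L_2(\gamma)\ge L_1(\gamma')+c\gamma M^2$ for all $\gamma'\in[\gamma/2,5\gamma/4]$.

We prove both results in Appendix C.

### 4.4 Added Noise and Momentum

**Added noise.** The unit $\gamma M^2$ in Theorem 2 cannot be replaced by the excess loss. Take $F(p,q)=p^2/2$ with gradient noise only in the coordinate $q$. Serial SGD with $\gamma=1$ has average loss $F(w_0)/T$, while every mini-batch run has average loss at least $BF(w_0)/T$. Increasing the noise makes $\Delta$ arbitrarily large and changes neither loss. A large diversity therefore certifies a small relative error only when the noise floor is not much larger than the excess loss.

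**Momentum.** Heavy-ball SGD is
$$y_{t+1}=y_t+\mu(y_t-y_{t-1})-(1-\mu)\gamma\nabla f(y_t;z_t),\qquad y_{-1}=y_0=w_0.$$
Its memory $m=1/(1-\mu)$ plays the role of the batch-size.

**Theorem 5 (momentum).** Assume U($\delta$) with $m$ in place of $\tau$ and $\delta\le1/e$. Suppose $\gamma\beta\le2(1-\kappa)$ and $\epsilon:=\sqrt{\delta\log(1/\delta)}\le\kappa/6$. Then the average loss of heavy-ball SGD satisfies (3) with $\mathcal E=C\epsilon\,\gamma\bar M^2/\kappa$.

Thus momentum whose memory is short compared with the gradient diversity neither helps nor hurts, up to a small fraction of the noise floor. The proof is in Appendix B.

## 5 Differential Gradient Diversity and Stability

### 5.1 A Multiplicative Comparison

Yin et al. also define the differential batch-size bound
$$\overline B_{\mathcal S}(w,w')=\frac{\mathbb E\|\nabla f(w;z)-\nabla f(w';z)\|^2}{\|\nabla F(w)-\nabla F(w')\|^2},$$
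which we take to be infinite when the denominator vanishes. Additive noise does not affect it, and it gives a comparison with no additive error.

**Theorem 6.** Suppose the losses are nonnegative, $\gamma\le1/\beta$, and $B-1\le\delta\,\overline B_{\mathcal S}(w,w')$ for all $w\ne w'$, where $0<\delta<1/256$. Then, for every $T$,
$$\frac{L_1\big((1+\sqrt\delta)\gamma\big)}{1+16\sqrt\delta}\le L_B(\gamma)\le\frac{L_1\big((1-\sqrt\delta)\gamma\big)}{1-16\sqrt\delta}.$$

When $F^*=0$, as in interpolation or separable logistic regression, this compares excess losses however small they are.

### 5.2 Final Models and Test Loss

We now allow decaying step-sizes and compare output models. A *cooldown* with step-size $\gamma'$ consists of $J$ rounds of mini-batch SGD on new independent samples, where round $k=0,\dots,J-1$ uses step-size $\gamma'(J-1-k)/J$.

**Theorem 7.** Run serial SGD and a run with lag $\tau$ on the same samples, with the same nonincreasing step-sizes, where $\gamma\beta\le2(1-\kappa)$.

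(a) For every $t\le T$,
$$\mathbb E\|x_t-v_t\|^2\le\frac{27}\kappa\cdot\frac\tau\Delta\cdot\gamma^2M^2T.$$

(b) Assume U($\delta$) with $\delta\le1$. Fix a probability vector $(\pi_0,\dots,\pi_T)$, and put $\hat x=\sum_t\pi_tx_t$ and $\hat v=\sum_t\pi_tv_t$. Run a cooldown from $\hat v$ with $T'$ samples, any batch-size $B\le\tau+1$, and $\gamma'=\gamma\sqrt{27\delta T/(\kappa T')}$. Its last iterate $w'$ satisfies
$$\mathbb EF(w')\le\mathbb EF(\hat x)+11\sqrt{\frac{\delta T}{\kappa T'}}\;\gamma\bar M^2.$$
The same holds with $\hat x$ and $\hat v$ exchanged.

Part (b) covers the last iterate and every averaging scheme. With $T'\approx\delta^{1/3}T$, each algorithm matches the output of the other up to $O(\delta^{1/3})\gamma\bar M^2$, using a fraction $\delta^{1/3}$ of extra samples. Halving the learning rate and doubling the batch-size give the same sequence $\gamma_t$, so part (a) shows that both schedules track the same serial run.

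The cooldown may also draw from another distribution whose convex risk $R$ obeys the two gradient bounds in U($\delta$). Part (b) then holds with $R$ in place of $F$. In particular, $T'$ held-out samples remove any test-loss gap caused by batching in multi-pass training, up to the stated error. Theorems 6 and 7 are proved in Appendix D.

## 6 Conclusion and Open Problems

On every smooth convex problem, the gradient diversity of a run tells us whether it behaves like serial SGD or like gradient descent, provided the latter algorithm is stable. Theorems 2 and 3 concern step-sizes near that of the run, and say nothing about much larger ones.

We do not know whether the step-size adjustment in Theorem 2 can be dropped at every step-size, or whether final models can be matched with no extra samples. It is also open whether the logarithm in Theorem 5 is needed, and which nonconvex models admit a similar comparison.

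# Appendix

Sample gradients are Lipschitz and square-integrable, so all iterates have finite second moments and all expectations below exist.

## A The Two Lemmas

### A.1 Proof of Lemma 1

Put $\lambda=1+\epsilon$. By the definition of $D$,
$$\langle\nabla F(x),x-v\rangle=F(x)-F(v)+D(v,x),$$
$$\langle\nabla F(y),x-v\rangle=F(x)-F(v)-D(x,y)+D(v,y).$$
Expanding the square therefore gives
$$\frac{\mathbb E\|x^+-v^+\|^2-\|x-v\|^2}{2\gamma}=-\epsilon\big(F(x)-F(v)\big)-\lambda D(v,x)-D(x,y)+D(v,y)+\frac\gamma2\mathbb E\|\lambda g(x)-h\|^2.\tag{4}$$

Let $A,A',R,N$ be the $L^2$ norms of $g(x)-g(y)$, $g(x)-g(v)$, $g(v)-g(y)$, and $\lambda g(y)-h$. Put $a=\kappa/3$. The triangle inequality and $(p+q)^2\le p^2/(1-a)+q^2/a$ give
$$\mathbb E\|\lambda g(x)-h\|^2\le\frac{\lambda^2A^2}{1-a}+\frac{N^2}a,\qquad A'^2\ge(1-a)A^2-\frac{R^2}a.$$
We have $\gamma/2\le(1-\kappa)/\beta$ and $(1-\kappa)\lambda^2\le1-\frac{23}{36}\kappa\le(1-a)(1-\frac\kappa4)$. Hence
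$$\frac\gamma2\mathbb E\|\lambda g(x)-h\|^2\le\Big(1-\frac\kappa4\Big)\frac{A^2}\beta+\frac{3\gamma}{2\kappa}N^2.$$
We also have $\lambda(1-a)\ge1-\kappa/2$, $\lambda/a\le7/(2\kappa)$, and $R^2\le2\beta D(v,y)$. Hence
$$D(x,y)+\lambda D(v,x)\ge\frac{A^2+\lambda A'^2}{2\beta}\ge\Big(1-\frac\kappa4\Big)\frac{A^2}\beta-\frac7{2\kappa}D(v,y).$$
Substitute both bounds in (4). The terms in $A^2$ cancel, and $1+\frac7{2\kappa}\le\frac9{2\kappa}$. ∎

### A.2 Proof of Lemma 2

The sets $I_t$ are nested, so by induction $y_t$ is a function of $(z_s)_{s\in I_t}$. If $s<t$ and $s\notin I_t$, then $z_s$ is independent of $(y_s,y_t)$. Therefore
$$P:=\sum_t\gamma_t\,\mathbb E\langle\nabla F(y_t),v_t-y_t\rangle=-\sum_t\sum_{s<t,\ s\notin I_t}\gamma_t\gamma_s\,\mathbb E\langle\nabla F(y_t),\nabla F(y_s)\rangle.$$
Every pair in this sum has $t-\tau\le s<t$. Using $|\langle p,q\rangle|\le(\|p\|^2+\|q\|^2)/2$, we get $|P|\le\gamma^2\tau TG^2$.

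Let $Q=\sum_t\gamma_t\,\mathbb E[F(v_t)-F(y_t)]$. Then
$$\sum_t\gamma_t\,\mathbb ED(v_t,y_t)=Q-P\ge0.$$
Both claims follow once we show $Q\le2\gamma^2\tau TG^2$.

The point $v_{t-\tau}$ depends only on the samples before time $t-\tau$. Convexity at this point gives
$$\mathbb EF(y_t)\ge\mathbb EF(v_{t-\tau})-\sum_{s\in I_t,\ s\ge t-\tau}\gamma_s\,\mathbb E\langle\nabla F(v_{t-\tau}),\nabla F(y_s)\rangle.$$
Multiply by $\gamma_t$ and sum over $t$. As before, the inner products contribute at most $\gamma^2\tau TG^2$.

Put $\Phi_t=\mathbb EF(v_t)-F(w_0)$, which vanishes for $t\le0$ and is at most $\gamma TG^2$ for $t<T$. Set $\gamma_t=0$ for $t\ge T$. Then
$$\sum_{t<T}\gamma_t(\Phi_t-\Phi_{t-\tau})=\sum_{t<T}(\gamma_t-\gamma_{t+\tau})\Phi_t\le\tau\gamma\cdot\gamma TG^2,$$
because the coefficients are nonnegative and sum to at most $\tau\gamma$. Adding the two contributions bounds $Q$. ∎

## B Comparison of Average Losses

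### B.1 Proof of Theorem 2

Let $x_t$ be serial SGD with step-size $(1\pm\epsilon)\gamma$ on the same samples. Condition on $z_0,\dots,z_{t-1}$ and apply Lemma 1 with $g=\nabla f(\cdot;z_t)$ and $h=g_t$. Take expectations and sum over $t$, using $x_0=v_0$ and $\|x_T-v_T\|^2\ge0$. With $L_v=\frac1T\sum_t\mathbb EF(v_t)$ and $\bar D=\frac1T\sum_t\mathbb ED(v_t,y_t)$, we obtain
$$\pm\Big(L_1\big((1\pm\epsilon)\gamma\big)-L_v\Big)\le\frac{3\gamma\epsilon M^2}{2\kappa}+\frac{9\bar D}{2\kappa\epsilon}.\tag{5}$$
This step uses only that $y_t$ is determined by past samples and that $v_{t+1}=v_t-\gamma g_t$.

By Lemma 2, $\bar D\le3\gamma\tau G^2$ and $|L_v-L(\gamma)|\le2\gamma\tau G^2\le\gamma\tau G^2/(3\kappa\epsilon)$. Since $\frac{27}2+\frac13<14$, inequality (3) follows. ∎

### B.2 Proof of (2) and Corollary 1

Let $\bar G=\sup_w\|\nabla F(w)\|$. Split each $g_s$ into its conditional mean and a martingale difference. For deterministic $c_s\in[0,1]$ with $\sum_sc_s\le n$, this gives
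$$\mathbb E\Big\|\sum_sc_sg_s\Big\|\le\bar M\sqrt n+\bar Gn.\tag{6}$$
Hence every entry in Definition 2 is at most $\bar G^2+\bar G\bar M/\sqrt T$. Under U($\delta$), both $\tau\bar G^2$ and $\tau\bar G\bar M/\sqrt T$ are at most $\delta\bar M^2$. This proves (2).

Part (a) follows from (2) and Theorem 2 with $\kappa=1/4$ and $\epsilon=\sqrt\delta$.

For part (b), Theorem 2 with $\tau=0$ and $\kappa=1/2$ shows that
$$\phi(\gamma)=L_1(\gamma)-3\gamma\bar M^2$$
is nonincreasing on $(0,1/\beta]$. Take $\epsilon=\sqrt\delta$. By (2), (3), and this monotonicity,
$$|L(\gamma)-L_1(\gamma)|\le\phi\big((1-\epsilon)\gamma\big)-\phi\big((1+\epsilon)\gamma\big)+C\epsilon\gamma\bar M^2$$
for $\gamma\in[\bar\gamma,e\bar\gamma]$. Against $d\gamma/\gamma$, the difference of the $\phi$ terms integrates to
$$\int_{(1-\epsilon)\bar\gamma}^{(1+\epsilon)\bar\gamma}\big(\phi(\gamma)-\phi(e\gamma)\big)\frac{d\gamma}\gamma\le3\epsilon\big(\phi(\bar\gamma/2)-\phi(3\bar\gamma)\big)\le3\epsilon\big(L_1(\bar\gamma/2)-F^*+9\bar\gamma\bar M^2\big).\qquad∎$$

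### B.3 Proof of Theorem 3

Let $g$ be the average of $b$ independent sample gradients. Its mean squared increment between two points is $1/b$ times that of one sample gradient, plus $(1-1/b)$ times the squared increment of $\nabla F$. By co-coercivity, $g$ satisfies the hypothesis of Lemma 1 with $\beta_b$.

Run the two algorithms on independent samples. In each round, apply Lemma 1 with step $\eta$, with $v=y$ the current batch-$B$ iterate, and with $h$ its averaged gradient. Then $D(v,y)=0$, and
$$\mathbb E\|(1\pm\epsilon)g(y)-h\|^2\le\epsilon^2\|\nabla F(y)\|^2+\Big(\frac{49}{36b}+\frac1B\Big)M^2(y)\le\epsilon^2\|\nabla F(y)\|^2+\frac{8M^2(y)}{3b'}.$$
Summing over rounds as in B.1 proves the sandwich.

The first bound on $\mathcal E'$ follows from $G_0\le G$. The second follows from $\eta G_0^2\le2\eta\beta_F(\Lambda_B(\eta)-F^*)$ and $\eta\beta_F\le\eta\beta_b\le2$. ∎

### B.4 Proof of Theorem 5

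Continue the algorithm past time $T$, and let $v_t=w_0-\gamma\sum_{s<t}g_s$. Induction gives
$$e_t:=v_t-y_t=(m-1)(y_t-y_{t-1})=-\gamma\sum_{s<t}\mu^{t-s}g_s.$$

By convexity, $\langle\nabla F(y_t),e_t\rangle\ge(m-1)(F(y_t)-F(y_{t-1}))$. Also $\mathbb EF(y_{T-1})\ge F(\mathbb Ey_{T-1})\ge F(w_0)-\gamma T\bar G^2$. Thus
$$\frac1T\sum_{t<T}\mathbb E\langle\nabla F(y_t),e_t\rangle\ge-\gamma m\bar G^2\ge-\delta\gamma\bar M^2.\tag{7}$$

Let $j=\lceil m\log(1/\delta)\rceil$, so that $\mu^j\le\delta$. We have
$$y_{t+j}=v_t-\mu^je_t-\gamma\sum_{s=t}^{t+j-1}(1-\mu^{t+j-s})g_s.$$
Convexity at $v_t$ and (6) give
$$\mathbb EF(v_t)\le\mathbb EF(y_{t+j})+\delta\gamma\bar G(\bar M\sqrt m+\bar Gm)+\gamma j\bar G^2.$$
The vector $y_{T+i}-y_i$ equals $-\gamma\sum_sc_sg_s$ with $c_s\in[0,1]$ and $\sum_sc_s\le T$. By (6) again,
$$\frac1T\sum_{t<T}\mathbb E[F(y_{t+j})-F(y_t)]=\frac1T\sum_{i<j}\mathbb E[F(y_{T+i})-F(y_i)]\le\gamma j\Big(\frac{\bar G\bar M}{\sqrt T}+\bar G^2\Big).$$

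Under U($\delta$), the last two displays give $L_v-L\le C\epsilon^2\gamma\bar M^2$. The quantity $\bar D\ge0$ equals $L_v-L$ minus the left side of (7). Hence both $\bar D$ and $|L_v-L|$ are at most $C\epsilon^2\gamma\bar M^2$. Now apply (5). ∎

## C Lower Bounds

### C.1 Proof of Theorem 4

In this construction, the mini-batch run overshoots in many orthogonal directions. The overshoots add up to a displacement of order $1/\sqrt K$ against the direction in which the run must later travel.

**Construction.** Let $w=(p,u,q)\in\mathbb R\times\mathbb R^K\times\mathbb R$ and $n=(1,\dots,1)/\sqrt K$. Let $\Psi(p,u)$ be the maximum of the affine pieces
$$0,\qquad\ell_*=2+p-\langle n,u\rangle,\qquad\ell_0=2+3p,\qquad\ell_j=2+3p+u_j\quad(1\le j\le K).$$
This function is $\sqrt{10}$-Lipschitz. Let $\Psi_r(x)=\min_{x'}\{\Psi(x')+\|x-x'\|^2/(2r)\}$ be its Moreau envelope, with $r=20/T$.

The envelope is convex and $1/r$-smooth, has minimum $0$, and satisfies $\Psi-5r\le\Psi_r\le\Psi$. Its gradient at $x$ is a subgradient of $\Psi$ at a point within $\sqrt{10}\,r$ of $x$. That gradient is therefore a convex combination of the gradients of pieces whose values at $x$ are within $\rho=20r$ of the maximum. Call these pieces *near-active*.

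For a uniform sign $z$, set
$$f(w;z)=\Psi_r(p,u)+\tfrac12q^2-z\sqrt T\,q.$$
Start at $p=3$, $q=0$, and $u_j=2j\rho$. Take $B$ large enough that $2K^{3/2}\rho\le1/K$. Write $s=\gamma T$ and $\eta=\gamma B=s/K$. We say that round $k$ starts at time $t=k\eta$.

**The noisy coordinate.** After $k$ rounds,
$$\tfrac12\mathbb Eq^2=\frac{s\eta}2\sum_{i<k}(1-\eta)^{2i}\ge\chi_s(t):=\frac s4(1-e^{-2t}).\tag{8}$$
For $\eta\le1$, the inequality follows by summing the series. For $\eta>1$ and $k\ge1$, the first term suffices.

If $1\le s\le30$, then $\mathbb Eq^2\le2s$ at all iterates and running sums, and $\mathbb EF(v_i)-F(w_0)\le11s$ for all $i$. Thus $G^2\le70$ and $T\le M^2\le T+70$, which proves (a).

**The mini-batch run.** The coordinates $(p,u)$ evolve deterministically. Let $a$, $a'$, and $a_*$ be $\eta$ times the total weight placed so far on $\{\ell_0,\dots,\ell_K\}$, on $\{\ell_1,\dots,\ell_K\}$, and on $\ell_*$. Then $a+a_*\le t$, and
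$$p=3-3a-a_*,\qquad-\langle n,u\rangle=\theta+\frac{a'}{\sqrt K}-a_*,\qquad\max_ju_j\le\frac1K+\frac{a_*}{\sqrt K},$$
where $\theta\in[-1/K,0]$ is the initial value of $-\langle n,u\rangle$.

It follows that $\max_{0\le j\le K}\ell_j-\ell_*\le6-6a+2/K$. So $a$ can increase only in a round that starts with $a\le1+1/K$, and $a\le1+1/K+\eta$ always. Consequently,
$$\ell_0\ge11-9t,\qquad\ell_*\ge4-2t+\frac{a'}{\sqrt K}-\eta-\frac2K.$$
Let $\psi(t)=\max\{11-9t,\,4-2t,\,0\}$. Since $\psi(t)=4-2t$ on $[1,2]$, for every step-size we have
$$\Psi_r\ge\psi(t)+\frac{a'}{\sqrt K}\mathbf 1_{\{1\le t\le2\}}-\eta-\frac3K.\tag{9}$$

Suppose now that $2\le s\le20$. We claim that every round starting at $t<1/2$ uses only the piece $\ell_j$ with the largest $u_j$.

By induction, $a=a'=t$ and $a_*=0$, so $\ell_0$ exceeds both $\ell_*$ and $0$ by at least $2$. The coordinates already used are negative, since $\eta\ge2/K$. An unused coordinate remains, and the largest one exceeds zero and all the others by at least $2\rho$. Its piece is the only near-active one, which proves the claim. Thus $a'\ge1/2$ once $t\ge1/2$.

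Define
$$V(s)=\frac1s\int_0^s\big(\psi(t)+\chi_s(t)\big)\,dt.$$
The function $\psi$ is nonincreasing, and $\chi_s$ is increasing with values in $[0,s/4]$. Averaging (8) and (9) over rounds gives
$$L_B\ge V(s)-\frac{2s+3}K\quad(s>0),\qquad L_B\ge V(s)+\frac1{40\sqrt K}-\frac CK\quad(2\le s\le20).$$
The second bound holds because at least a fraction $1/20-1/K$ of the rounds start in $[1,2]$.

Since $\int_0^2\psi=7.5$, we have $V(s)\ge3.75$ for $s\le2$, and $V(5)\le2.75$. Also $V(s)\ge s/4-1/8$ for all $s$. Let $s^*$ minimize $V$ on $[2,20]$. Considering the three ranges of $s$, for large $K$ we obtain
$$\inf_{\gamma>0}L_B(\gamma)\ge V(s^*)+\frac1{50\sqrt K},\qquad V(s^*)\le2.75 .$$

**The serial run.** Let $\gamma^*=s^*/T$. It remains to show that $L_1(\gamma^*)\to V(s^*)$ as $B\to\infty$ with $K$ fixed. For the coordinate $q$, this follows from the identity in (8) with $\eta=\gamma^*\to0$.

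For $(p,u)$, consider the path
$$X(t)=(3-3t,\,0)\ \text{ on }[0,1],\qquad X(t)=(1-t,\,(t-1)n)\ \text{ on }[1,2],$$
which is constant afterwards. On these three intervals the maximum is attained by $\ell_0$, $\ell_*$, and $0$. Hence $-\dot X\in\partial\Psi(X)$ almost everywhere and $\Psi(X(t))=\psi(t)$.

Let $x(t)$ linearly interpolate the $(p,u)$ coordinates of the serial iterates, with spacing $\gamma^*$. Then $-\dot x(t)$ is a subgradient of $\Psi$ at a point within $\sqrt{10}(\gamma^*+r)$ of $x(t)$. Monotonicity of $\partial\Psi$ gives
$$\frac d{dt}\|x(t)-X(t)\|^2\le40(\gamma^*+r).$$
The initial distance also tends to zero. So $x\to X$ uniformly on $[0,s^*]$, and the average losses converge. ∎

### C.2 Proof of Proposition 1

Let $1/\omega$ be a large integer. Put $\gamma=1$, $T=8/\omega$, $N=T^2$, $a=\omega/(8T)$, and $\nu=a\omega/4$. Let $\sigma$ vanish on $(-\infty,0]$ and have derivative $\min\{x/\nu,1\}$ for $x>0$. For $z$ uniform on $\{1,\dots,N\}$ and $(p,u)\in\mathbb R\times\mathbb R^N$, set
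$$f(p,u;z)=\omega\,\sigma\big(-p-\tfrac32\omega\big)+\sigma(ap+u_z)+\tfrac\omega2\|u\|^2.$$
Start at $p=-\frac32\omega-\nu$ and $u=0$.

One serial step with $\gamma'\in[1/2,5/4]$ moves $p$ into $(-\frac32\omega,0)$. All losses and gradients vanish there, so $L_1(\gamma')\le\omega\nu$.

The first round with $B=2$ moves $p$ to $\omega/2-\nu$. Each later sample decreases $p$ by at most $a$, so $p\in[\omega/4,\omega/2]$ and $\nu\le ap\le1$ from then on. In each later round, $u$ is multiplied by $1-2\omega$, and each sampled coordinate that was zero is lowered by $1$.

With probability at least $1/2$, all $T$ indices are distinct. On this event, after $k\ge1$ rounds,
$$\|u\|^2=2\sum_{i<k-1}(1-2\omega)^{2i}.$$
There are $4/\omega$ rounds, so $L_2(1)\ge c$. The same event gives $M^2\ge c$.

On every sample path $u\le0$, and a coordinate is lowered only if it exceeds $-1$. A round therefore maps $\|u\|^2$ to at most $(1-2\omega)^2\|u\|^2+8$. It follows that $\|u\|^2\le C/\omega$ at all iterates and running sums. At these points $F\le C$ and
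$$\|\nabla F\|\le\omega+a+N^{-1/2}+\omega\|u\|\le C\sqrt\omega .$$
Hence $M^2\le C$ and $G^2\le C\omega$, so $\Delta\ge c/\omega$. Taking $\omega$ small completes the proof. ∎

## D Differential Gradient Diversity and Stability

### D.1 Proof of Theorem 6

Let $\tau=B-1$. The hypothesis and the symmetrized form of (1) give
$$\tau\|\nabla F(w)-\nabla F(w')\|^2\le\delta\beta\,\langle\nabla F(w)-\nabla F(w'),w-w'\rangle,$$
so $\tau\beta_F\le\delta\beta$. Write $L=L_B(\gamma)$. Nonnegativity and smoothness give $M^2\le2\beta L$ and $G_0^2\le2\beta_FL$.

Given $y_t$, the vector $v_t-y_t$ is $-\gamma$ times a sum of at most $\tau$ independent sample gradients at $y_t$. Hence
$$\bar D\le\frac{\beta_F\gamma^2}2\big(\tau M^2+\tau^2G_0^2\big)\le(\delta+\delta^2)L.$$
The average of $\mathbb E\langle\nabla F(y_t),v_t-y_t\rangle$ lies in $[-\gamma\tau G_0^2,0]\subseteq[-2\delta L,0]$. So $|L_v-L|\le2\delta L$.

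Apply (5) with $\kappa=1/2$ and $\epsilon=\sqrt\delta$:
$$\pm\Big(L_1\big((1\pm\sqrt\delta)\gamma\big)-L\Big)\le\big(6\sqrt\delta+9(1+\delta)\sqrt\delta+2\delta\big)L\le16\sqrt\delta\,L.\qquad∎$$

### D.2 Proof of Theorem 7

For (a), apply Lemma 1 with $\epsilon=0$, step $\gamma_t$, and $h=g_t$. Sum over time and use Lemma 2.

For (b), part (a), inequality (2), and convexity of the squared norm give
$$\mathbb E\|\hat x-\hat v\|^2\le54\,\delta\gamma^2\bar M^2T/\kappa .$$
We finish with the linear-decay argument of [19, 20], which we include for completeness.

Let $\eta=\gamma'B$ and $T'=JB$. Write the cooldown as $w'_{k+1}=w'_k-\eta\frac{J-1-k}Jh_k$, where $h_k$ is the averaged gradient at $w'_k$. The last step has size zero, so $w'=w'_{J-1}$. Define $u_0=w'_0=\hat v$ and $u_{k+1}=u_k-\eta h_k$.

The numbers $c_i=(i+1)/(J-1-i)$, for $-1\le i\le J-2$, are increasing and start at zero. For $k\le J-1$,
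$$u_k-w'_k=\sum_{0\le i<k}c_i(w'_{i+1}-w'_i)=\sum_{0\le i<k}(c_i-c_{i-1})(w'_k-w'_i).$$
Put $F_k=F(w'_k)$. Convexity gives
$$\langle\nabla F(w'_k),u_k-\hat x\rangle\ge F_k-F(\hat x)+\sum_{0\le i<k}c_i(F_{i+1}-F_i).$$
Summed over $k<J$, the right side equals
$$\sum_{k<J}\big(F_k-F(\hat x)\big)+\sum_{i=0}^{J-2}(i+1)(F_{i+1}-F_i)=J\big(F_{J-1}-F(\hat x)\big).$$

The cooldown samples are independent of $(\hat x,\hat v)$. In expectation, we may therefore replace $\nabla F(w'_k)$ by $h_k$ on the left. Telescoping $\|u_k-\hat x\|^2$ and using $\mathbb E\|h_k\|^2\le2\bar M^2/B$, we get
$$\mathbb EF(w')-\mathbb EF(\hat x)\le\frac{\mathbb E\|\hat v-\hat x\|^2}{2\gamma'T'}+\gamma'\bar M^2\le2\sqrt{\frac{27\delta T}{\kappa T'}}\;\gamma\bar M^2.$$
Since $2\sqrt{27}<11$, the bound follows. The cooldown argument uses the first phase only through $\mathbb E\|\hat x-\hat v\|^2$. It therefore also applies with $\hat x$ and $\hat v$ exchanged, and with another convex risk $R$ in place of $F$. ∎
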